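\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\smallskip\noindent\emph{\underline{#1}:}}

\begin{document}
\title{CIRCUS: Circulation-based Compressive Sensing for One-way Delay Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many end-to-end measurements are needed to recover the \emph{one-way} delays of a network with $n$ directed links, at most $k$ of them congested, if a test packet may use each link at most $M$ times. For symmetric delays, the \textsc{frantic} algorithm reduces tomography to compressive sensing through local loops. A local loop, however, reports only a round trip. We replace local loops by integer circulations and prove that the optimal number of measurements is
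\[
\Theta\Big(\nu+k\,\frac{\log (nM)}{\log (kM)}\Big)
\]
on every network with two-way links when $M\ge2$, and on every Eulerian network when $M\ge3$. Here $\nu$ is the least number of nodes that meet both sides of every cut of at most $2k$ links. The formula fails at $M=1$. For large $M$ we find the optimum exactly on every strongly connected network. We also show that a single monitor needs only $\cO(k\log(n/k))$ closed paths to recover non-negative delays, as long as the uncongested links remain strongly connected. Finally, we identify node delays without the isolation assumption of \textsc{frantic}.
\end{abstract}

\section{Introduction}
Network tomography~\cite{Vardi} infers the state of individual links from measurements taken along paths. When few links are congested, compressive sensing can make the number of paths much smaller than the number of links~\cite{XMT,WXMT,FR}. The difficulty is that every row of the sensing matrix has to be a route through the network.

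Cai, Bakshi, Jaggi and Chen~\cite{CBJC} remove this difficulty with \emph{local loops}. Their algorithm, \textsc{frantic}, sends one packet along a reference path. A second packet follows the same path and also bounces back and forth on selected links. The difference of the two travel times is a prescribed integer combination of the link delays. In this way $\cO(k\lceil\log n/\log M\rceil)$ measurements suffice on any connected topology.

The method assumes that a link has the same delay in both directions. Queues form separately in the two directions, and then a local loop cannot say which of them is congested. On a link with no reverse link, the loop does not exist. Gurewitz and Sidi~\cite{GS} observed a further obstacle: even the delays of all closed paths together leave the one-way delays undetermined. Their method takes $n-|V|+1$ measurements, where $V$ is the node set, and does not exploit sparsity.

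This leads to our question. \emph{If packets may loop, how many measurements does it take to recover $k$ one-way delays, and does the topology still not matter?}

\section{Our contribution}
\subsection{Summary}
The topology does matter, through one additive term that is determined by the small cuts. We give a family of designs, called \textsc{circus} (\textbf{circu}lation-based \textbf{s}ensing), and matching lower bounds.
\begin{itemize}
\item On each two-way or Eulerian network we determine the optimal number of measurements up to an absolute constant, for all $k\le n/2$ and all $M\ge2$ (respectively $M\ge3$). One design works for all $k$-sparse delay vectors, and it uses the fewest possible monitors.
\item On each strongly connected network we determine the optimum exactly once $M$ is large.
\item A single monitor can learn the delay of every closed path from $\cO(k\log(n/k))$ closed paths. For non-negative delays this gives exact recovery whenever the congestion can be routed around. On two-way networks, it takes only $2k$ more measurements than finding the round-trip delays by local loops.
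\end{itemize}
To our knowledge, these are the first tight bounds for sparse one-way delays. Table~\ref{tab:lit} compares them with earlier work.

We optimize the number of measurements in a noiseless model. Our paths visit the whole network, so they can be longer than those of~\cite{CBJC}. The optimal designs are decoded by a search over supports; Theorem~\ref{thm:single} gives efficient variants.

\subsection{Techniques and results}
Theorem~\ref{thm:cs} is a compressive sensing result for matrices whose rows are bounded integer circulations. Section~\ref{sec:cs} proves its basic form by sampling circulations modulo a prime and lifting them with a theorem of Tutte~\cite{Tutte}. Random binary circulations were used earlier to detect cuts and to test connectivity under faults~\cite{PT,DP}. Section~\ref{sec:alg} turns circulations into paths and proves Theorems~\ref{thm:link}--\ref{thm:node}.

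The basic form can lose a factor $\log k$. For unconstrained matrices this factor is recovered with the Littlewood--Offord lemma, after treating very sparse vectors separately~\cite{CK,BM}. That argument needs independent entries, which flow conservation rules out. Section~\ref{sec:structure} finds a substitute in the network itself. It uses the cycle bases of Freedman and Hastings~\cite{FH} when $k$ is large, and packings of spanning trees when $k$ is small.

\subsection{Explanation of design parameters}
The parameter $M$ bounds the number of times a packet uses any one directed link. The \emph{imbalance} $\beta$ of a network is the smallest $M$ for which one closed path can cover all links. It equals $1$ for two-way and Eulerian networks, and it never exceeds $n$.

Our upper bounds require $M$ to be about $2\beta$ or more. Some requirement of this kind is unavoidable. If two nodes are joined by $n-1$ forward links and one return link, then merely covering the links takes $(n-1)/(M+1)$ paths.

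\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|l|}
\hline
Reference & Delays & \# Measurements & Network\\ \hline\hline
\cite{XMT} & symmetric, sparse & $\cO(T^2k\log n)$ & nearly regular, large degree, mixing time $T$\\ \hline
\cite{CBJC} & symmetric, sparse & $\cO(k\lceil\log n/\log M\rceil)$ & connected\\ \hline
\cite{GS} & one-way, arbitrary & $n-|V|+1$ closed paths & two-way\\ \hline
 & one-way, sparse & $\Theta(\nu+k\log(nM)/\log(kM))$ & two-way ($M\ge2$) or Eulerian ($M\ge3$)\\ \cline{2-4}
This paper & one-way, sparse & exactly $\max\{2k,\tau\}$ & strongly connected, $M$ large\\ \cline{2-4}
 & one-way, sparse & $\cO(k+k\log(n/k)/\log(M/\beta))$ closed paths & strongly connected, $M>2\beta$\\ \hline
\end{tabular}
\caption{Comparison with earlier work}\label{tab:lit}
\begin{minipage}{0.95\linewidth}\footnotesize
The parameters $\nu$ and $\tau$ are given in Definition~\ref{def:thin}. The two rows marked ``closed paths'' determine the delays up to a gradient. Entropy and least-squares rules for resolving that ambiguity are studied in~\cite{GCS}. The guarantee of~\cite{CBJC} holds with high probability for each fixed delay vector. Measurements over connected sets of nodes are treated in~\cite{WXMT}, and expansion conditions on a given routing matrix in~\cite{FR}. Sparse tomography without synchronized clocks appears in~\cite{N14,N15}, for symmetric delays and with guarantees for one congested link.
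\end{minipage}
\end{table}

\section{Model and problem formulation}
\step{Network and delay model}
The network $\cN=(V,E)$ is a strongly connected directed graph with $n=|E|$ links. Parallel links are allowed and self-loops are not. It is \emph{Eulerian} if every node has equal in- and out-degree. It is \emph{two-way} if it arises from an undirected graph by replacing each edge with two opposite links. The delay vector $d\in\R^E$ has at most $k$ non-zero entries, where $1\le k\le n/2$. The corresponding links are \emph{congested}. Cycles, trees and cuts refer to the underlying undirected multigraph. Logarithms are to base $2$, and all implied constants are absolute.

\step{Measurement model}
As in~\cite{CBJC}, a \emph{path} may repeat nodes and links. It must respect link directions. Let $W(P)\in\Z^E$ count the uses of each link by a path $P$. Measuring $P$ returns $\Delta(P)=\ip{W(P)}{d}$. We call $P$ an \emph{$M$-path} if $\|W(P)\|_\infty\le M$. The endpoints of measured paths are \emph{monitors}.

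Let $m^*=m^*(\cN,k,M)$ be the least number of $M$-paths, fixed in advance, whose delays determine every $k$-sparse $d$. Equivalently, no non-zero $2k$-sparse vector may be orthogonal to all their vectors $W(P)$.

\step{Circulations and gradients}
A \emph{circulation} is a vector $f\in\Z^E$, possibly with negative entries, whose inflow equals its outflow at every node. It is a \emph{unit} circulation if $\|f\|_\infty\le1$. Every cycle carries a unit circulation. We write $\Lambda_H$ for the group of circulations supported on $H\subseteq E$, and $\Lambda_\R$ for the real span of $\Lambda_E$.

The \emph{gradient} of $\phi\in\R^V$ is the vector $\nabla\phi$ with value $\phi(v)-\phi(u)$ on a link from $u$ to $v$. The gradients form the orthogonal complement of $\Lambda_\R$. We write $x\equiv x'$ if $x-x'$ is a gradient. For a path $P$ from $s$ to $t$,
\begin{equation}\label{eq:tele}
\ip{W(P)}{\nabla\phi}=\phi(t)-\phi(s).
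\end{equation}
Fix a closed path that covers every link between $1$ and $\beta$ times, and let $h$ be its vector of multiplicities.

\begin{definition}[Thin set]\label{def:thin}
For $\emptyset\ne U\subsetneq V$, let $\partial U$ be the set of links with exactly one end in $U$. We call $U$ thin if $|\partial U|\le2k$. Let $\nu$ be the least size of a set of nodes that meets every thin set. Let $\tau$ be the least number of pairs of nodes such that every thin set contains exactly one node of some pair.
\end{definition}

Finding $\nu$ is a source location problem and takes polynomial time~\cite{AIMF}. If a two-way network comes from a graph of edge connectivity above $k$, then $\nu=0$. If the graph has all degrees at most $k$, then $\nu=|V|$. In general,
\begin{equation}\label{eq:nutau}
\nu/2\le\tau\le\nu .
\end{equation}
Indeed, the nodes of the $\tau$ pairs meet every thin set. Conversely, a set $Z$ that meets every thin set also meets its complement, which is thin too. So it suffices to pair one node of $Z$ with each of the others.

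For $B\ge1$ we abbreviate
\[
\Phi(B)=k\,\frac{\log(2nB)}{\log(2kB)}=k+\frac{k\log(n/k)}{\log(2kB)} .
\]
We call $M$ \emph{admissible} if $M\ge2\beta+1$, or if $\cN$ is two-way and $M\ge2$.

\section{Key ideas}
\noindent\underline{\bf Idea 1}: \emph{Closed paths miss only gradients, and sparse gradients come from small cuts.}
Suppose that one edge $uv$ joins two halves of a two-way network. No closed path distinguishes a delay on $(u,v)$ from the same delay on $(v,u)$. One path with an end in each half does. We therefore use closed paths to find $d$ up to a gradient, and $\tau$ open paths to find the gradient.

\smallskip\noindent\underline{\bf Idea 2}: \emph{Circulations take the place of local loops.}
Adding a unit circulation $f$ to $2h$ gives another closed path, and cancellation then yields $\ip{f}{d}$. The obstacle is size. A random combination of the fundamental cycles of a spanning tree can put a large load on the tree links. We form the combination modulo a prime and then choose a small representative.

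\smallskip\noindent\underline{\bf Idea 3}: \emph{Disjoint circulations can be given independent signs.}
Suppose that a vector $x$ has non-zero inner product with $\ell$ link-disjoint unit circulations. Their sum with random signs is still a unit circulation, and it is orthogonal to $x$ with probability at most $\ell^{-1/2}$. With $\ell=k^{\Omega(1)}$ this gains the factor $\log k$. We show that the vectors for which this fails lie in few subspaces, so they can be handled separately.

\section{Main Results}
A family of circulations \emph{detects} $x\in\R^E$ if some member is not orthogonal to $x$.

\begin{theorem}[Compressive sensing via circulations]\label{thm:cs}
Let $B\ge1$ be an integer. Every network has a family of circulations with entries in $[-B,B]$ that detects all $2k$-sparse non-gradients. Its size can be taken to be
\begin{enumerate}
\item $\cO\big(k+k\log(n/k)/\log(2B)\big)$;
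\item $\cO(\Phi(B))$, if $k\ge\log^4n$;
\item $\cO(\nu+\Phi(B))$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Network tomography for one-way congestion]\label{thm:link}
The following hold for every network.
\begin{enumerate}
\item For all $M\ge1$, $m^*\ge\max\{2k,\tau\}$ and $m^*=\Omega(\nu+\Phi(M))$. At least $\nu$ monitors are needed.
\item For admissible $M$, $m^*=\cO(\nu+\Phi(M/\beta))$, and this bound is attained with $\max\{\nu,1\}$ monitors.
\item There is $M_0=n^{\cO(k)}$ such that $m^*=\max\{2k,\tau\}$ for all $M\ge M_0$.
\end{enumerate}
In particular, $m^*=\Theta(\nu+\Phi(M))$ for two-way networks with $M\ge2$ and for Eulerian networks with $M\ge3$.
\end{theorem}

The term $\nu$ is large when many nodes have small degree. For non-negative delays it can be avoided under the following condition.

\begin{definition}[Bypassable congestion]
A vector $d\ge0$ is bypassable if the uncongested links form a strongly connected graph on $V$.
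\end{definition}

\begin{theorem}[Network tomography from one monitor]\label{thm:single}
Let $M$ be admissible, and use only closed $M$-paths from one prescribed node.
\begin{enumerate}
\item $\cO\big(k+k\log(n/k)/\log(M/\beta)\big)$ paths determine every $k$-sparse $d$ up to a gradient. If $k\ge\log^4n$, then $\cO(\Phi(M/\beta))$ paths suffice.
\item These paths determine every bypassable $k$-sparse $d$ among the non-negative $k$-sparse vectors. If $d\ge0$ is not bypassable, then some other non-negative vector, not necessarily $k$-sparse, has the same delay on all closed paths.
\item With $\cO(k\log^2n\log\log(2n))$ paths, both reconstructions take polynomial time.
\item Let $\cN$ be two-way. Let $A_0$ be a matrix with $m_0$ rows and entries in $\{0,\dots,M-1\}$, equipped with a decoder for $k$-sparse vectors in $\R^{n/2}$. Then $m_0+2k+1$ paths, of which $2k$ are random, recover each bypassable $k$-sparse $d$ with probability at least $1-2^{-k}$. Reconstruction takes one call to the decoder and one linear program with $\cO(k)$ variables and constraints.
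\end{enumerate}
\end{theorem}

In part 4, $A_0$ may be a randomized design such as the one in~\cite{CBJC}. Its failure probability is then added to $2^{-k}$.

\begin{theorem}[Node congestion without isolation]\label{thm:node}
Consider a connected undirected graph with $|V|>2k$, and let $M\ge2$. All $k$-sparse node delay vectors are determined by $\cO(k+k\log(|V|/k)/\log M)$ closed paths from one node, each crossing every edge at most $M$ times in each direction.
\end{theorem}

\section{Compressive sensing with circulations}\label{sec:cs}
The first lemma is Tutte's lifting theorem~\cite{Tutte}. We include the standard proof, which applies to any directed graph.

\begin{lemma}[Lifting]\label{lem:lift}
Let $p\ge2$, and let $a\in\Z^E$ conserve flow modulo $p$ at every node. Then some circulation $f$ is congruent to $a$ modulo $p$ and has $\|f\|_\infty\le p-1$. Consequently, a circulation $g$ with $\|g\|_\infty\le2^J$ is an integer combination of $J+1$ unit circulations.
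\end{lemma}
\begin{proof}
Let $D$ be the incidence matrix. The system $Dz=Da/p$, $\lfloor a/p\rfloor\le z\le\lceil a/p\rceil$ has integer data and the real solution $a/p$. Since $D$ is totally unimodular, it has an integer solution $z$. Take $f=a-pz$.

For the second claim, let $J\ge1$ and use $p=2$ to write $g=f+2g'$. Then $\|g'\|_\infty\le\lfloor(2^J+1)/2\rfloor=2^{J-1}$, and we conclude by induction.
\end{proof}

\step{Measurement Design}
Let $p$ be a prime and $H\subseteq E$. By Lemma~\ref{lem:lift}, every class of $\Lambda_H/p\Lambda_H$ has a representative with entries of absolute value at most $p-1$. (The lift vanishes outside $H$, since its entries there are multiples of $p$.) Fix one such representative per class. A \emph{$p$-random circulation on $H$} is the representative of a uniformly random class.

\begin{lemma}[One row]\label{lem:row}
If $x\in\R^E$ is not orthogonal to $\Lambda_H$, and $f$ is $p$-random on $H$, then $\Pr[\ip{f}{x}=0]\le1/p$.
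\end{lemma}
\begin{proof}
The image of $\Lambda_H$ under $g\mapsto\ip{g}{x}$ is a non-zero finitely generated subgroup of $\R$. It is therefore free, and it maps onto $\Z/p\Z$. The composite homomorphism $\psi:\Lambda_H\to\Z/p\Z$ is onto and vanishes on $p\Lambda_H$, so $\psi(f)$ is uniform. If $\ip{f}{x}=0$, then $\psi(f)=0$.
\end{proof}

\begin{lemma}[Many rows]\label{lem:rows}
Let $\cX$ lie in a union of $N$ subspaces of dimension at most $s$, where $s\ge1$ is an integer. Let $f$ be a random circulation with $\Pr[\ip{f}{x}=0]\le\delta\le1/2$ for each $x\in\cX$. Then $\cO(s+\log N/\log(1/\delta))$ independent copies of $f$ detect all of $\cX$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
Take $m=\max\{10s,\lceil3\log(2N)/\log(1/\delta)\rceil\}$ copies $f_1,\dots,f_m$. Fix one of the subspaces, $L_0$, and let $L_i=L_{i-1}\cap f_i^\perp$. Call step $i$ \emph{wasted} if $L_{i-1}$ meets $\cX$ and $L_i=L_{i-1}$. Given the earlier steps, this has probability at most $\delta$.

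The dimension drops at most $s$ times. So if $L_m$ meets $\cX$, then at least $m-s$ steps are wasted. Since $m\ge10s$, this has probability at most
\[
\binom ms\delta^{m-s}\le2^{m/2}\delta^{m-s}\le\delta^{2m/5}\le\frac1{2N}.
\]
A union bound over the subspaces finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cs}, part 1]
Let $p$ be the largest prime not exceeding $B+1$. By Bertrand's postulate, $\log p=\Omega(\log(2B))$. The $2k$-sparse non-gradients lie in $\binom n{2k}$ subspaces of dimension $2k$, and $\log\binom n{2k}=\cO(k\log(n/k))$. Apply Lemmas~\ref{lem:row} and~\ref{lem:rows} to $p$-random circulations on $E$.
\end{proof}

Parts 2 and 3 are proved in Section~\ref{sec:structure}.

\section{The \textsc{circus} algorithm}\label{sec:alg}
\subsection{Link Delay Estimation}
We use Euler's theorem in the following form. A non-negative circulation whose support connects all nodes equals $W(P)$ for a closed path $P$, which may start at any node.

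\begin{lemma}[From circulations to paths]\label{lem:paths}
Let $M$ be admissible. There is an integer $B\ge1$ with $M/(5\beta)\le B\le M/\beta$ and the following property. Any $m$ circulations with entries in $[-B,B]$ lie in the span of the vectors $W(P)$ of at most $5m+1$ closed $M$-paths from a prescribed node.
\end{lemma}
\begin{proof}
If $M\ge2\beta+1$, take $B=\lfloor(M-\beta)/(\beta+1)\rfloor\ge1$. Then $M<(B+1)(\beta+1)+\beta\le5B\beta$. For $\|f\|_\infty\le B$, the entries of $(B+1)h+f$ lie between $1$ and $(B+1)\beta+B\le M$. Use these $m$ closed paths and the reference path $h$.

Now let $\cN$ be two-way and $M=2$, and take $B=1$. The reference path is the all-ones vector $\one$. For a unit circulation $f$, let $\bar f$ be the circulation obtained by exchanging the values on opposite links. We treat the two terms of $2f=(f+\bar f)+(f-\bar f)$ separately.

The vector $f+\bar f+2\cdot\one$ equals $s_0+2s_1+4s_2$ for symmetric $0/1$ vectors $s_j$. Each $\one+s_j$ is a closed $2$-path.

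Next, orient every edge of the undirected graph arbitrarily. The antisymmetric circulations of $\cN$ are exactly the antisymmetric extensions of circulations of this oriented graph. Lemma~\ref{lem:lift}, applied there, gives $f-\bar f=a_0+2a_1$ with antisymmetric unit circulations $a_j$. Each $\one+a_j$ has entries in $\{0,1,2\}$ and uses every edge in some direction, so it is a closed $2$-path. These five paths and $\one$ span $f$.
\end{proof}

Fix pairs $(s_j,t_j)$, $1\le j\le\tau$, as in Definition~\ref{def:thin}. Let $R_j$ be a shortest path from $s_j$ to $t_j$.

\begin{lemma}[Sparse gradients]\label{lem:grad}
A family of paths has a non-zero $2k$-sparse gradient orthogonal to all its vectors $W(P)$ if and only if some thin set contains both ends or neither end of every path.
\end{lemma}
\begin{proof}
If $U$ is such a thin set, then $\nabla\one_U$ is such a gradient, by~\eqref{eq:tele}. Conversely, let $\nabla\phi$ be such a gradient, and let $U$ be the set where $\phi$ is largest. Then $U\ne V$ and $\partial U$ lies in the support of $\nabla\phi$, so $U$ is thin. By~\eqref{eq:tele}, $\phi$ agrees at the two ends of each path.
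\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:link}]
\leavevmode

\step{Lower bounds}
Any $2k$ columns of the measurement matrix must be independent, so $m^*\ge2k$. By Lemma~\ref{lem:grad}, every thin set contains exactly one end of some path. Thus $m^*\ge\tau\ge\nu/2$, and there are at least $\nu$ monitors. A $0/1$ vector with $k$ ones gives outputs in $\{0,\dots,kM\}$, so
\[
(2kM)^{m^*}\ge\binom nk\ge(n/k)^k .
\]
Together these prove part 1.

\step{Measurement Design}
Take $B$ from Lemma~\ref{lem:paths} and the family from Theorem~\ref{thm:cs}, part 3. Let $Z$ be a set of $\max\{\nu,1\}$ nodes that meets every thin set, and let $z\in Z$. Realize the family by closed paths from $z$. Add a shortest path from $z$ to each other node of $Z$.

A $2k$-sparse vector orthogonal to the closed paths is a gradient. If it is also orthogonal to the open paths, it is zero by Lemma~\ref{lem:grad} and the argument for~\eqref{eq:nutau}. Since $\Phi(B)=\Theta(\Phi(M/\beta))$, part 2 follows.

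\step{The exact count}
Let $m=\max\{2k,\tau\}$. Put $w_j=W(R_j)$ for $j\le\tau$, and $w_j=0$ for $\tau<j\le m$. We look for rows of the form $w_j+g_j$ with $g_j\in\Lambda_\R$.

Fix a set $S$ of $2k$ links. Let $L\subseteq\R^S$ be the restriction of $\Lambda_\R$ to $S$, and let $u$ be its codimension. By Lemma~\ref{lem:grad}, $L$ and the vectors $w_j|_S$ span $\R^S$. Choose $u$ indices whose vectors $w_j|_S$ span a complement $L'$ of $L$, and set $g_j=0$ for them. Since $m\ge2k$, we can choose $2k-u$ further indices. For these, choose $g_j$ so that the projections of $(w_j+g_j)|_S$ to $L$ along $L'$ form a basis of $L$. The columns in $S$ then have rank $2k$.

So the Gram determinant of these columns is a non-zero polynomial in $(g_1,\dots,g_m)$. The product of these polynomials over all $S$ is non-zero and has degree at most $K=4k\binom n{2k}$. Let $C_1,C_2,\dots$ be the unit circulations on the fundamental cycles of a spanning tree, and substitute
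\[
g_j=(nK+1)h+\sum_i a_{ji}C_i .
\]
A non-zero polynomial of degree at most $K$ cannot vanish for all choices $a_{ji}\in\{0,\dots,K\}$. For a choice where it does not vanish, every $g_j$ is a positive circulation with entries $n^{\cO(k)}$. The row $w_j+g_j$ is realized by the closed path $g_j$, followed by $R_j$ if $j\le\tau$. This proves part 3.
\end{proof}

\noindent\underline{Remark:} The condition $M\ge2$ is sharp. Take the two-way line with $k=M=1$, so that $\nu+\Phi(M)=\cO(\log n)$. A $1$-path visits an interval of edges. It crosses those between its endpoints in one direction, and the rest of the interval in both. Its multiplicities on the rightward links therefore change at no more than four places. Consecutive rightward links need distinct columns, so $m^*\ge(|V|-2)/4$.

\smallskip\noindent\underline{Remark:} On Eulerian networks the bound $\Omega(\nu+\Phi(M))$ holds even if only non-negative vectors must be recovered. For thin $U$, the vector $\nabla\one_U$ has equally many entries $+1$ and $-1$, so it is a difference of two $k$-sparse $0/1$ vectors. The counting argument already uses $0/1$ vectors, and $k$ measurements are needed by dimension.

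\subsection{Estimation from One Monitor}
\begin{proof}[Proof of Theorem~\ref{thm:single}]
Part 1 follows from Theorem~\ref{thm:cs} and Lemma~\ref{lem:paths}.

For part 2, suppose that $d+\nabla\phi\ge0$. Then $\phi$ does not decrease along any uncongested link. If $d$ is bypassable, this forces $\phi$ to be constant. If $d$ is not bypassable, then for some $\emptyset\ne U\subsetneq V$ all links leaving $U$ are congested. Hence $d+\epsilon\nabla\one_U\ge0$ for small $\epsilon>0$.

\step{Polynomial-time reconstruction}
We use two known results. The binary cycle space of a graph with $n$ edges has a basis in which each edge occurs at most $b=\cO(\log n)$ times~\cite{Knauer}; see~\cite{LPS} for an algorithm. (Parallel links are handled by subdividing them.) Also, there are $0/1$ matrices with $\cO(K\log n)$ rows from which linear programming recovers all $K$-sparse real vectors of a given length at most $n$~\cite{BGIKS}.

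Lift the basis to unit circulations $C_i$ by Lemma~\ref{lem:lift}. They are independent modulo $2$, so they form a basis of $\Lambda_\R$. The vector $\xi=(\ip{C_i}{d})_i$ is $kb$-sparse, and we apply the matrix with $K=kb$ to it. A row $a$ asks for the inner product of $d$ with $\sum_ia_iC_i$. This circulation has entries in $[-b,b]$, so it is a combination of $\cO(\log(2b))$ unit circulations. Lemma~\ref{lem:paths} supplies the paths. From $\xi$, linear algebra gives a vector $d'\equiv d$, and a linear program gives a non-negative one if it exists. This proves part 3.

\step{Two-way networks}
Orient the edges as in Lemma~\ref{lem:paths}. For an oriented edge $uv$, put
\[
\sigma(uv)=d(u,v)+d(v,u),\qquad \alpha(uv)=d(u,v)-d(v,u).
\]
Measure $\one$. For each row $a$ of $A_0$, extended symmetrically, measure $\one+a$. These are the local loops of~\cite{CBJC}, and the decoder returns the $k$-sparse vector $\sigma$. Since $d\ge0$, the vector $\alpha$ vanishes outside the support $S$ of $\sigma$.

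Also draw $2k$ independent $2$-random circulations $f_j$ of the oriented graph. Extend them antisymmetrically and measure $\one+f_j$, which gives $\ip{f_j}{\alpha}$. The restrictions to $S$ of all circulations of the oriented graph form a free abelian group $\Lambda'$ of rank at most $k$. The $f_j|_S$ are independent and uniform in $\Lambda'/2\Lambda'$. By a union bound over hyperplanes, they span this quotient with probability at least $1-2^{k}2^{-2k}$. In that case they also span $\Lambda'$ over $\R$.

Now find any $\alpha'$ that is supported on $S$, agrees with these $2k$ readings, and has $|\alpha'|\le\sigma$ entrywise. Then $\alpha'-\alpha$ is orthogonal to all circulations of the oriented graph, so it is a gradient. The one-way delays $(\sigma\pm\alpha')/2$ are thus non-negative and differ from $d$ by a gradient. By the proof of part 2 they equal $d$.
\end{proof}

\subsection{Node Delay Estimation}
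The node result of~\cite{CBJC} assumes that each congested node has an uncongested neighbour, because a local loop picks up the delays of both its ends. For the number of measurements, this assumption can be dropped.

\begin{proof}[Proof of Theorem~\ref{thm:node}]
A packet incurs the delay of a node each time it arrives there. So a node vector $y\in\R^V$ acts as the link vector $x_y(u,v)=y(v)$ on the associated two-way network.

If $x_y$ is a gradient, then $y(u)+y(v)=0$ on every edge. By connectivity, $y$ is then zero everywhere or nowhere. As $2k<|V|$, no non-zero $2k$-sparse $y$ gives a gradient. The vectors $x_y$ for such $y$ lie in $\binom{|V|}{2k}$ subspaces of dimension $2k$. Apply Lemmas~\ref{lem:row}, \ref{lem:rows} and~\ref{lem:paths} as before.

If the first departure from the monitor is charged as well, one more path suffices. Comparing the paths $\one$ and $2\cdot\one$ reveals the monitor's own delay.
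\end{proof}

\section{Exploiting network structure}\label{sec:structure}
It remains to prove parts 2 and 3 of Theorem~\ref{thm:cs}. If $B\ge k$, or if $k$ is bounded by a constant, then part 1 already gives $\cO(\Phi(B))$. We therefore assume that $B<k$ and that $k$ is large. Then $\Phi(B)=\Theta(k\log n/\log k)$, and we will use only unit circulations.

We need Erd\H{o}s's form of the Littlewood--Offord lemma~\cite{Erdos}. If at least $\ell$ of the real numbers $c_i$ are non-zero, and the $\epsilon_i$ are independent uniform signs, then
\begin{equation}\label{eq:LO}
\Pr\Big[\sum_i\epsilon_ic_i=0\Big]\le\ell^{-1/2}.
\end{equation}

\subsection{Cycle bases with few conflicts}
The construction below is that of Freedman and Hastings~\cite{FH}, who bound the number of basis cycles through a link. Since cycles can be long, we need a further property of it.

\begin{lemma}[Few later conflicts]\label{lem:basis}
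The space $\Lambda_\R$ has a basis $C_1,C_2,\dots$ of unit circulations such that each $C_i$ shares a link with at most $\Gamma=\cO(\log^3n)$ of the $C_j$ with $j>i$.
\end{lemma}
\begin{proof}
Let $g=2\lceil\log n\rceil$. Start with $H=E$, and repeat the following step while $H$ contains a cycle.

In a copy of $H$, repeatedly discard nodes of degree at most one. If a remaining component is a cycle, select it and regard it as a single \emph{segment}. Otherwise suppress the nodes of degree two. This gives a multigraph of minimum degree at least three, whose edges stand for chains of links; call these chains segments. By breadth-first search, it has a cycle of at most $g$ segments. Select such a cycle. In both cases, every cycle of $H$ contains either all or none of each segment. Let $C_i$ be a unit circulation on the selected cycle, and delete a uniformly random segment of that cycle from $H$.

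For a circulation on $H$, vanishing on the deleted segment is a single linear condition, and $C_i$ violates it. By induction, the $C_i$ form a basis of $\Lambda_\R$.

Whenever a link lies in the selected cycle, it is deleted with probability at least $1/g$. So it lies in more than $b=\lceil g\ln(2n)\rceil$ selected cycles with probability at most $1/(2n)$. Fix a run in which no link does. Choose one link from each segment of $C_i$. Any later cycle that shares a link with $C_i$ contains one of these at most $g$ links. There are thus at most $gb$ such cycles.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cs}, part 2]
Since $k\ge\log^4n$, we have $\Gamma=\cO(k^{3/4})$. For $x\in\R^E$, let $I(x)=\{i:\ip{C_i}{x}\ne0\}$. This set is empty exactly when $x$ is a gradient. Put $t=\lfloor k^{9/10}\rfloor$.

\step{Vectors with $1\le|I(x)|\le t$}
Choose vectors $x_j$ with $\ip{C_i}{x_j}=1$ for $i=j$ and $0$ otherwise. Each $x$ in this case differs by a gradient from a non-zero combination of at most $t$ of the $x_j$. These combinations are non-gradients, and they lie in at most $(n+1)^t$ subspaces of dimension at most $t$. By Lemmas~\ref{lem:row} and~\ref{lem:rows} with $p=2$, they are detected by $\cO(t\log n)=\cO(k\log n/\log k)$ unit circulations. The same circulations detect $x$.

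\step{Vectors with $|I(x)|>t$}
Mark each index independently with probability $q=k^{-4/5}$. Keep a marked index $i$ unless $C_i$ shares a link with some $C_j$ for a marked $j>i$. The kept cycles are link-disjoint. Hence
\[
f=\sum_{i\text{ kept}}\epsilon_iC_i,
\]
with independent uniform signs, is a unit circulation.

Fix $x$ and let $\mu=q|I(x)|\ge k^{1/10}$. By Chebyshev's inequality, at least $\mu/2$ indices of $I(x)$ are marked, except with probability $4/\mu$. The expected number of indices of $I(x)$ that are marked but not kept is at most $\mu q\Gamma$. By Markov's inequality, this number is at most $\mu/4$, except with probability $4q\Gamma$. When both events hold, at least $\mu/4$ indices of $I(x)$ are kept. By~\eqref{eq:LO},
\[
\Pr[\ip{f}{x}=0]\le\frac4\mu+4q\Gamma+\frac2{\sqrt\mu}=\cO(k^{-1/20}).
\]
By Lemma~\ref{lem:rows} with $s=2k$ and $N=\binom n{2k}$, some $\cO(k\log n/\log k)$ copies of $f$ detect all $2k$-sparse vectors in this case.
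\end{proof}

\subsection{Network decomposition}
For small $k$ the bound on $\Gamma$ is too weak. We instead split the network into well-connected parts and charge the links between the parts to $\nu$.

\begin{lemma}[Decomposition]\label{lem:dec}
Let $r$ be an integer with $1\le r\le k/4$. There is a partition of $V$ with at most $4r\nu$ links between different parts. Moreover, there are link-disjoint forests $T_1,\dots,T_r$, each consisting of one spanning tree of every part.
\end{lemma}
\begin{proof}
Start with the single part $V$. While the graph induced on some part has a cut of fewer than $2r$ links, split the part along that cut. Each final part is a single node or is $2r$-edge-connected. A $2r$-edge-connected multigraph has $r$ edge-disjoint spanning trees, by the theorem of Nash-Williams and Tutte~\cite{NW,Tutte2}. This gives the forests.

Suppose that there are $\ell\ge2$ parts. At most $2r\ell$ links run between them. The parts are disjoint, so at most $\nu$ of them are thin. Each other part has more than $2k$ boundary links. Hence $2k(\ell-\nu)\le4r\ell\le k\ell$, which gives $\ell\le2\nu$.
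\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cs}, part 3]
By part 2 we may assume that $k<\log^4n$. Apply Lemma~\ref{lem:dec} with $r=\lfloor k^{1/4}\rfloor$. Let $E_0$ be the set of links between parts, and let $E_1=E\setminus E_0$. Each link of $E_1\setminus T_i$ closes a cycle with $T_i$.

Let $\omega(x)$ be the least number of non-zero entries that a vector $x'\equiv x$ has in $E_1$. Then $\omega(x)=0$ exactly when $x$ is orthogonal to $\Lambda_{E_1}$. We divide the $2k$-sparse non-gradients into three classes.

\step{Vectors with $\omega(x)>r^2$}
Give each link of $E_1$ an independent uniform colour from $\{1,\dots,r\}$. Let $H_i$ consist of $T_i$ and the links of colour $i$. Given the colouring, draw independent $2$-random circulations $f_i$ on $H_i$ and independent uniform signs $\epsilon_i$. Put $f=\sum_i\epsilon_if_i$. A link lies in at most two of the sets $H_i$, so $\|f\|_\infty\le2$.

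Fix $x$. As $T_i$ is a forest, some $x^{(i)}\equiv x$ vanishes on $T_i$. This vector is non-zero on more than $r^2$ links of $E_1$. Except with probability $e^{-r}$, one of them has colour $i$. The cycle that this link closes with $T_i$ then shows that $x$ is not orthogonal to $\Lambda_{H_i}$.

Condition on a colouring for which this holds for all $i$. The numbers $\ip{f_i}{x}$ are independent, and by Lemma~\ref{lem:row} each is non-zero with probability at least $1/2$. By Chebyshev's inequality, at least $r/4$ of them are non-zero, except with probability $4/r$. By~\eqref{eq:LO},
\[
\Pr[\ip{f}{x}=0]\le re^{-r}+\frac4r+\frac2{\sqrt r}=\cO(k^{-1/8}).
\]
Lemma~\ref{lem:rows} gives $\cO(k\log n/\log k)$ circulations that detect this class. By Lemma~\ref{lem:lift}, each can be replaced by two unit circulations.

\step{Vectors with $1\le\omega(x)\le r^2$}
On $\Lambda_{E_1}$, such a vector has the same inner products as an $r^2$-sparse vector that is not orthogonal to $\Lambda_{E_1}$. Apply Lemmas~\ref{lem:row} and~\ref{lem:rows} with $H=E_1$ and $p=2$. The class is detected by $\cO(r^2\log n)=\cO(\sqrt k\log n)$ unit circulations.

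\step{Vectors with $\omega(x)=0$}
Let $S$ be the support of $x$. The forests are disjoint, so $S_1=S\cap T_i$ has at most $2k/r$ links for some $i$. Put $S_0=S\cap E_0$. Then $x$ belongs to the subspace
\[
\{y\in\R^E:\ y\perp\Lambda_{E_1},\ \ y=0\text{ on }(T_i\setminus S_1)\cup(E_0\setminus S_0)\}.
\]
A vector orthogonal to $\Lambda_{E_1}$ is determined by its values on $T_i\cup E_0$. So this subspace has dimension at most $|S_1|+|S_0|\le2k$.

There are at most $r(n+1)^{2k/r}$ choices of $(i,S_1)$. The number of choices of $S_0$ is at most
\[
\sum_{j\le2k}\binom{|E_0|}{j}\le r^{2k}\Big(1+\frac1r\Big)^{|E_0|}\le r^{2k}e^{4\nu}.
\]
By Lemmas~\ref{lem:row} and~\ref{lem:rows} with $H=E$ and $p=2$, the class is detected by
\[
\cO\Big(\nu+k\log k+\frac{k\log n}{r}\Big)
\]
unit circulations. Since $\log n>k^{1/4}$, this is $\cO(\nu+k\log n/\log k)$.

The three families together detect every $2k$-sparse non-gradient.
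\end{proof}

\noindent\underline{Remark:} One gap remains, and it concerns closed paths only. On a two-way network, vectors supported on one fixed orientation have distinct round-trip delays. The counting argument of Theorem~\ref{thm:link} therefore shows that $\Omega(\Phi(M))$ paths are needed even to find $d$ up to a gradient. So part 1 of Theorem~\ref{thm:single} is optimal on these networks when $M\ge k$ or $k\ge\log^4n$. In the remaining range it is within a factor $\cO(\log\log n)$, and we do not know whether this factor can be removed.

\end{document}
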